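# Classifying the Sources of Data That Language Learners Can Tolerate

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner identifies a language *behaviorally correctly* from a text if all but finitely many of the grammars it outputs are correct. Restricting texts to be computable is known to make more classes learnable. Restricting them to be limit computable is known to change nothing. We determine the effect of restricting them to be computable in an arbitrary oracle, while the learner remains an ordinary algorithm.

Call a pair of consecutive elements of a set a *gap*. The main result is that every class learnable from $B$-computable texts is learnable from $A$-computable texts iff every co-r.e. relation that contains infinitely many gaps of some $A$-computable set also contains infinitely many gaps of some $B$-computable set. When this holds, the new learners can be synthesized from the old ones.

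We deduce that *a single class is learnable from $A$-computable texts exactly when $A$ is computable*. We also deduce that, for r.e. oracles, the inclusion above holds iff $A\le_T B$ or $B$ is not low$_2$.

Finally, some class is learnable from computable noisy texts and from computable noisy informants, but not from complete noise-free data, whatever fixed number of anomalies is allowed. This answers two questions of Case and Jain.

## 1 Introduction

Consider a subject who receives the sentences of an unknown language one at a time and, after each, conjectures a grammar. In Gold's model [Gol67] the subject is an algorithm, but its environment may present the sentences in any order, however uncomputable. One may ask how much of the difficulty of learning comes from this asymmetry.

If the conjectures must converge to one correct grammar (**Ex**-learning), the asymmetry is harmless: a class learnable from all computable texts is learnable from all texts [BB75]. This fails if the conjectures need only be correct from some point on (**Bc**-learning) [CL82, Fre85]. Case and Jain [CJ01], motivated by the possibility that the universe is computable, showed that *every* indexed family of recursive languages is **Bc**-learnable from computable texts, even noisy ones. Building on Kurtz and Royer [KR88], they also showed that limit computable texts are as hard as arbitrary texts. They proposed the study of other restrictions on texts.

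We treat all restrictions by Turing degree at once. Let $\mathbf{Txt}^A\mathbf{Bc}$ be the collection of classes that some algorithm **Bc**-learns from all $A$-recursive texts. A *gap* of a set $X=\{x_0<x_1<\cdots\}$ is a pair $(x_i,x_{i+1})$. Let $\mathrm{Hit}(A)$ be the family of co-r.e. relations that contain infinitely many gaps of some $A$-recursive set. Our main result (Theorem 2 in Section 4 below) is that, for *all* oracles $A$ and $B$,

$$\mathbf{Txt}^B\mathbf{Bc}\subseteq\mathbf{Txt}^A\mathbf{Bc}\iff \mathrm{Hit}(A)\subseteq\mathrm{Hit}(B).\tag{1}$$

The right side mentions neither learners nor languages. When it holds, a synthesizer converts each learner for $B$-recursive texts into one for $A$-recursive texts.

Another main result (Theorem 6 in Section 5.1) says that the hypothesis of a computable universe cannot be weakened at all. There is one class $\mathcal L$ such that, for all $A$,

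$$\mathcal L\in\mathbf{Txt}^A\mathbf{Bc}\iff A\text{ is recursive}.\tag{2}$$

Between the two cases treated in [CJ01] lies a reversed copy of the low$_2$ r.e. degrees. For r.e. $B$ and limit recursive $A$, Theorem 7 in Section 5.2 gives

$$\mathbf{Txt}^B\mathbf{Bc}\subseteq\mathbf{Txt}^A\mathbf{Bc}\iff A\le_T B\ \text{ or }\ B\text{ is not low}_2.\tag{3}$$

Case and Jain observed that, for classes of *recursive* languages, computable texts are never better than informants, which supply all positive and negative data. They asked whether computable noisy texts, or computable noisy informants, can be better for classes of r.e. languages [CJ01, end of Section 3]. Theorem 1 in Section 3 answers both questions affirmatively with one class.

Our problem is dual to that of the *degrees of inferability* [FGJ+94, KS96], in which the oracle belongs to the learner. In that setting some nonrecursive oracles make no difference, in contrast with (2). Techniques taken from earlier work are credited where they are used. Section 6 lists what remains open.

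## 2 Preliminaries

### 2.1 Notation and Identification Criteria

Unexplained recursion theoretic notation is from [Soa87]. $N$ is the set of natural numbers and $K$ is the halting problem. Tuples are identified with their codes, and a code is at least as large as each component. $W_e$ is the r.e. set with grammar $e$, and $W_{e,s}$ is its finite part enumerated by stage $s$. Sets are identified with their characteristic sequences. "Almost all" means all but finitely many.

For a sequence $T$, $T[n]$ is its initial segment of length $n$. We write $\sigma\preceq\tau$ if $\sigma$ is an initial segment of $\tau$, and $\sigma\diamond\tau$ for concatenation. The empty sequence is $\Lambda$.

A *text* is an infinite sequence over $N\cup\{\#\}$. The *content* of a finite or infinite sequence is the set of numbers in it, and a text is *for* its content. An *informant for* $L$ lists exactly the pairs $(x,L(x))$, possibly with pauses $\#$.

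Noise is as in [Ste95]. In a *noisy text for* $L$, each element of $L$ occurs infinitely often, and only finitely many positions hold numbers outside $L$. In a *noisy informant for* $L$, each pair $(x,L(x))$ occurs infinitely often and each pair $(x,1-L(x))$ finitely often.

A *learner* $\mathbf M$ is a total recursive function from finite data sequences to grammars.

**Definition 1** Let $n\in N$ and $A\subseteq N$.

(a) [CL82] $\mathbf M$ $\mathbf{Bc}^n$-*identifies* $L$ *from* a data sequence $T$ iff, for almost all $t$, $W_{\mathbf M(T[t])}$ differs from $L$ on at most $n$ numbers.

(b) $\mathbf{Txt}^A\mathbf{Bc}^n(\mathbf M)$ is the class of r.e. languages $L$ that $\mathbf M$ $\mathbf{Bc}^n$-identifies from every $A$-recursive text for $L$.

(c) $\mathbf{Txt}^A\mathbf{Bc}^n=\{\mathcal L\mid(\exists\mathbf M)[\mathcal L\subseteq\mathbf{Txt}^A\mathbf{Bc}^n(\mathbf M)]\}$.

(d) $\mathbf{TxtBc}^n$, $\mathbf{InfBc}^n$, $\mathbf{NoisyRecTxtBc}^n$ and $\mathbf{NoisyRecInfBc}^n$ are defined likewise. They use, respectively, all texts, all informants, all recursive noisy texts and all recursive noisy informants.

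We omit $n$ when it is $0$, and write $\mathbf{RecTxtBc}$ for $\mathbf{Txt}^{\emptyset}\mathbf{Bc}$. Fix a uniformly recursive list $\mathbf M_0,\mathbf M_1,\ldots$ of learners, where $\mathbf M_e(\sigma)$ is a grammar for $W_{\varphi_e(\sigma)}$ if $\varphi_e(\sigma)$ is defined, and for $\emptyset$ otherwise. Every learner conjectures the same languages as some $\mathbf M_e$.

The following lemma lets us ignore anomalies in diagonalizations. Put $\mathcal L^\times=\{L\times N\mid L\in\mathcal L\}$.

**Lemma 1** *(a) If $\mathcal L$ is in $\mathbf{Txt}^A\mathbf{Bc}$, $\mathbf{NoisyRecTxtBc}$ or $\mathbf{NoisyRecInfBc}$, then so is $\mathcal L^\times$.*

*(b) If $\mathcal L^\times\in\mathbf{Txt}^A\mathbf{Bc}^n$, then $\mathcal L\in\mathbf{Txt}^A\mathbf{Bc}$. If $\mathcal L^\times\in\mathbf{InfBc}^n$, then $\mathcal L\in\mathbf{InfBc}$.*

PROOF. (a) Read items about $\langle x,0\rangle$ as items about $x$, and replace all other items by $\#$. Run the given learner, and replace each conjecture $W$ by $W\times N$.

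(b) Expand the data for $L$ effectively into data for $L\times N$, and run the given learner. Enumerate $x$ iff its conjecture contains more than $n$ pairs with first component $x$. ∎

### 2.2 Some Previous Results on Domination

A function $g$ *dominates* $h$ iff $h(k)<g(k)$ for almost all $k$.

**Definition 2** $A$ is *tame* iff some limit recursive function dominates every $A$-recursive function. A *gauge* for $A$ is such a function $g=\lim_s g_s$, with a recursive approximation satisfying $k<g_s(k)\le g_{s+1}(k)$.

Every tame set has a gauge: take running maxima of an approximation and add $k+1$. Clearly $K$ is not tame. We use two known facts.

- [Mar66, relativized] A set $A\le_T K$ is tame iff it is low$_2$, that is, $A''\le_T K'$. In particular, $\emptyset$ is tame.
- [Kur81]; see also [DS04]. The tame sets have Lebesgue measure one.

### 2.3 Gaps

**Definition 3** An oracle $A$ *hits* $R\subseteq N\times N$ iff some infinite $A$-recursive set has infinitely many gaps in $R$. $\mathrm{Hit}(A)$ is the family of co-r.e. relations that $A$ hits.

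A total function $h$ *meets* $U\subseteq N\times N$ iff $(k,h(k))\in U$ for infinitely many $k$.

**Lemma 2** *For every co-r.e. $U$ there is a co-r.e. $R$ such that, for all $A$, $A$ hits $R$ iff some $A$-recursive function meets $U$.*

PROOF. Code finite sequences $\eta$ of numbers so that the code of $\eta$ exceeds $|\eta|$. Put $(a,b)\in R$ iff $b$ codes an $\eta$ with $(k,\eta(k))\in U$ for some $k$ satisfying $a\le k<|\eta|$.

Suppose $\{x_0<x_1<\cdots\}$ has infinitely many gaps in $R$. Put $h(k)=\eta(k)$ if $x_{i+1}$ codes $\eta$ and $x_i\le k<|\eta|$, and put $h(k)=0$ if there is no such $i$. Then $h$ meets $U$.

Conversely, suppose $h$ meets $U$. Let $n_0=0$, and let $n_{i+1}$ be the code of $h[n_i]$. If $n_i\le k<n_{i+1}$ and $(k,h(k))\in U$, then $(n_i,n_{i+2})\in R$. So $\{n_0,n_2,\ldots\}$ or $\{n_1,n_3,\ldots\}$ has infinitely many gaps in $R$. ∎

Call $R$ *cofinal* iff it contains pairs $(a,b)$ with $a<b$ and $a$ arbitrarily large. Only cofinal relations can be hit. Part (a) below uses the standard permitting argument for non-low$_2$ sets [JP78].

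**Lemma 3** *(a) If $B$ is not tame, then $B$ hits every cofinal co-r.e. relation.*

*(b) If $\mathrm{Hit}(A)\subseteq\mathrm{Hit}(B)$, then every gauge for $B$ is a gauge for $A$.*

PROOF. (a) Write $R=\bigcap_sR_s$, where the $R_s$ are decreasing and uniformly recursive. Let $p(x)$ be the least pair $(a,b)\in R$ with $x<a<b$, and define $p_s(x)$ likewise from $R_s$. Let $\mu(k)$ be the least $s$ such that $p_s(x)=p(x)$ for all $x\le k$. These equalities persist for larger $s$, and $\mu$ is limit recursive. So some increasing $B$-recursive $f$ has $f(k)\ge\mu(k)$ for infinitely many $k$.

Put $s_0=0$. Given $s_j$, find $s_{j+1}$ such that the pair $(a_j,b_j)=p_{f(s_{j+1})}(s_j)$ has $b_j<s_{j+1}$. Each $(a_j,b_j)$ is a gap of the $B$-recursive set $\{a_0<b_0<a_1<b_1<\cdots\}$. If $s_j\le k<s_{j+1}$ and $f(k)\ge\mu(k)$, then $(a_j,b_j)=p(s_j)\in R$.

(b) For a gauge $g$, apply Lemma 2 to the co-r.e. set $\{(k,v)\mid g(k)\le v\}$. ∎

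## 3 Comparisons

Case and Jain asked whether, for $m\le n$, $\mathbf{NoisyRecTxtBc}^m-\mathbf{InfBc}^n$ is nonempty. They asked the same of $\mathbf{NoisyRecInfBc}^m-\mathbf{InfBc}^n$. Both are nonempty.

**Theorem 1** *Some class in $\mathbf{NoisyRecTxtBc}\cap\mathbf{NoisyRecInfBc}$ belongs to $\mathbf{InfBc}^n$ for no $n\in N$.*

PROOF. By Lemma 1, it suffices to defeat $\mathbf{InfBc}$. For each $e$ the class will contain one language $\{e\}\times L$, with $0\in L$, which $\mathbf M_e$ does not $\mathbf{InfBc}$-identify.

The number $e$ can be found in the limit from noisy data. On a text, take the first component of the latest number seen. On an informant, take the least $e$ such that the latest item about $\langle e,0\rangle$ is positive. So we fix $e$, work uniformly in it, and suppress the first component, replacing items with other first components by $\#$. From $e$ we obtain a learner $\mathbf N$ on binary strings such that, if $\mathbf M_e$ $\mathbf{InfBc}$-identifies $\{e\}\times L$, then $W_{\mathbf N(L[w])}=L$ for almost all $w$.

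A *presentation* of $L$ will mean a recursive noisy text or recursive noisy informant for $L$. Fix a gauge $g$ for $\emptyset$. A segment $\sigma$ of an informant *asserts* $y$ iff its latest item about $y$ is positive. A segment $\sigma$ of a text *asserts* $y$ iff $y$ occurs in it and its last position $q$ satisfies $|\sigma|\le g(q)$. Assertion is an r.e. relation, and:

(A) If $P$ is a presentation of $L$ and $y\in N$, then, for almost all $t$, $P[t]$ asserts $y$ iff $y\in L$.

For texts and $y\in L$, this holds because $g$ dominates the recursive function giving the next position of $y$ after $q$. The other cases are immediate.

Let $\psi_{2j}$ be $\varphi_j$ read as a text, and let $\psi_{2j+1}$ be $\varphi_j$ read as an informant. We construct an r.e. set $H$. By the recursion theorem, we may use a grammar for it. Let $S$ consist of those $i$ such that $\psi_i$ is total and either

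- $i$ is even, and $\psi_i(t)\in H\cup\{\#\}$ for all $t\ge i$; or
- $i$ is odd, and $(x,0)$ occurs infinitely often in $\psi_i$ for every $x\notin H$.

$S$ is $\Pi_2$. Using padding, we have:

(B) Every presentation of $H$ is $\psi_i$ for some $i\in S$. No $\psi_i$ with $i\in S$ is a presentation of a language $L\not\subseteq H$.

We use a priority tree of binary strings, called *nodes*, with $1$ to the left of $0$. Write $\alpha<\beta$ iff $\alpha$ is a proper initial segment of $\beta$ or is to the left of $\beta$. The extensions of $\alpha$ form an interval of this linear order, beginning with $\alpha$. Node $\alpha$ *respects* $i$ iff $i<|\alpha|$ and $\alpha(i)=1$.

As usual for a $\Pi_2$ set [Soa87, Chapter XIV], there is a recursive sequence of nodes $\delta_s$, of length $s$, with true path $S$. That is, for each $k$, $S[k]\preceq\delta_s$ infinitely often, and $\delta_s$ is to the left of $S[k]$ only finitely often.

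A node may own a number, its *hole*. An owner is either *waiting* or *done*. Initially there are no owners, and $H_0=\{0\}$.

> Stage $s\ge1$
>
> 1. A node $\alpha\preceq\delta_s$ *requires attention* iff either
>    - (i) it owns no hole; or
>    - (ii) it is waiting with hole $y$, and some proper extension of $\alpha$ owns a hole $w$ such that $w\in W_{\mathbf N(E[w]),s}$, where $E=H_{s-1}\cup[y,\infty)$.
> 2. The shortest such $\alpha$ *acts*. (There is one, since $\delta_s$ satisfies (i).) All nodes $\beta>\alpha$ lose their holes. In case (i), $\alpha$ gets the hole $s$ and is waiting. In case (ii), $\alpha$ exchanges $y$ for the least such $w$ and is done.
> 3. Let $H_s$ be $[0,s]$ minus the current holes.
>
> End stage $s$

The sets $H_s$ increase. Let $H$ be their union. At every stage, the holes are ordered in the same way as their owners. The numbers outside $H$ are the *permanent* holes. A hole changes owner only by passing to a proper initial segment of its owner, so each permanent hole has a *final owner*.

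By induction on length, each node on the true path acts finitely often and is a final owner. Indeed, once the nodes preceding it in $<$ have stopped acting, it acts whenever it requires attention, and does so at most twice. A node to the right of the true path is not a final owner, since nodes preceding it act infinitely often.

Call a permanent hole *$i$-exceptional* iff its final owner does not respect $i$. If $i\in S$, such an owner has length at most $i$ or is to the left of $S[i+1]$. Hence, for $i\in S$, there are only finitely many $i$-exceptional holes.

Our learner, on input $\sigma$, enumerates $H$. It also enumerates $[y,s]$ whenever it finds $s\ge|\sigma|$ and a node $\beta$ such that:

- $\beta$ is waiting with hole $y$ at the end of stage $s$;
- $\sigma$ asserts $y$; and
- for each $i$ that $\beta$ respects, there is $q<|\sigma|$ with $\psi_i(q){\downarrow}\ne\sigma(q)$.

We consider two cases.

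*Case 1: Some node $\alpha$ on the true path waits forever, with hole $y$.*

Let $L=H\cup[y,\infty)$. Suppose $W_{\mathbf N(L[w])}=L$ for almost all $w$. This holds, in particular, for the permanent hole $w>y$ of some proper extension of $\alpha$ on the true path. Since $E=L$ at all large stages, $\alpha$ eventually acts under (ii), a contradiction. So $\mathbf N$ fails on $L$.

Let $P$ be a presentation of $L$, and let $t$ be large. By (A) and (B), $\alpha$ satisfies the three conditions for $\sigma=P[t]$ and all large $s$. So our conjecture contains $L$. All holes below $y$ at stages $s\ge t$ are permanent, and by (A) they are not asserted. So the conjecture equals $L$.

*Case 2: Every node on the true path ends up done.*

Let $L=H$. Consider the last action of such a node, exchanging $y$ for $w$. The holes then below $y$ are permanent, and all other numbers below $w$ are in $H$. Thus $E[w]=H[w]$, and $w\in W_{\mathbf N(H[w])}-H$. There are infinitely many such $w$, so $\mathbf N$ fails on $L$.

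Let $P$ be a presentation of $H$, say $P=\psi_i$ with $i\in S$. Suppose our conjecture on $P[t]$ contains some $x\notin H$, on account of $s$, $\beta$ and $y$. Then $\beta$ does not respect $i$. We show that some $i$-exceptional hole is at least $y$.

At the end of stage $s$, $x$ is owned by some $\gamma\ge\beta$. Let $\alpha\preceq\gamma$ be its final owner. If $\alpha\preceq\beta$, then $x$ is $i$-exceptional. Otherwise $\beta<\alpha$. In that case no node $\le\beta$ acts after stage $s$, because such an action would put $x$ into $H$ or give it an owner not extending $\alpha$. So $y$ is permanent with final owner $\beta$, and is $i$-exceptional.

Thus $y$ is bounded independently of $t$. For large $t$, all holes within this bound at stages $s\ge t$ are permanent, and $P[t]$ asserts none of them. Hence almost all our conjectures equal $H$. ∎

## 4 Principal Results on Sources of Texts

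We now state the main theorem.

**Theorem 2** *For all $A,B\subseteq N$, the following are equivalent.*

*(a) $\mathrm{Hit}(A)\subseteq\mathrm{Hit}(B)$.*

*(b) There is a recursive $f$ such that $\mathbf{Txt}^B\mathbf{Bc}(\mathbf M_i)\subseteq\mathbf{Txt}^A\mathbf{Bc}(\mathbf M_{f(i)})$ for all $i$.*

*(c) $\mathbf{Txt}^B\mathbf{Bc}\subseteq\mathbf{Txt}^A\mathbf{Bc}$.*

*(d) $\mathbf{Txt}^B\mathbf{Bc}\subseteq\bigcup_n\mathbf{Txt}^A\mathbf{Bc}^n$.*

*Moreover, $f$ can be chosen to depend only on $B$.*

Section 4.1 turns each co-r.e. relation into a learning problem. Section 4.2 builds the synthesizer.

### 4.1 Principal Results on Realizing a Relation by a Class

Each step below uses the familiar way of defeating a **Bc**-learner: wait until it enumerates an unseen number, and then withhold that number (compare [CS83]). We arrange the steps so that a text can exploit only steps belonging to nonoverlapping intervals.

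**Theorem 3** *For every co-r.e. $R$ there is a class $\mathcal L_R$ such that, for all $A$, $\mathcal L_R\in\mathbf{Txt}^A\mathbf{Bc}$ iff $A$ does not hit $R$.*

PROOF. Write $R=\bigcap_sR_s$ as in Lemma 3. We define one language $L_e$ for each $e$, and put $\mathcal L_R=\{L_e\mid e\in N\}$.

Fix $e$. For $p=(a,b)$ with $a<b$, let $y_{p,i}=\langle e,a,b,i\rangle$. Let $\eta_p$ be the sequence $y_{p,0},y_{p,1},\ldots$, and let $Y_p$ be its content. We process these pairs one at a time, in order of $b$ and then of $a$. In doing so we define sequences $\sigma_E$ for nonempty finite sets $E$. For singletons, $\sigma_E=\Lambda$.

> Step $p=(a,b)$
>
> 1. Search for $n\ge1$ such that $y_{p,n}\in W_{\mathbf M_e(\sigma_E\diamond\eta_p[n])}$ for every $E$ with $\max E=a$. If one is found, call it $n_p$.
> 2. Let $\lambda_p$ list all $y_{q,i}$ such that $i\le b$ and $q$ is $p$ or an earlier pair, omitting $y_{q,n_q}$ when $q\in R_b$.
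> 3. For each $E$ with $\max E=a$, let $\sigma_{E\cup\{b\}}=\sigma_E\diamond\eta_p[n_p]\diamond\lambda_p$.
>
> End step $p$

The set
$$H=\{y_{q,i}\mid\text{step }q\text{ ends, and }(i\ne n_q\text{ or }q\notin R)\}$$
is r.e., uniformly in $e$. If all steps end, let $L_e=H$.

Suppose instead that step $p=(a,b)$ starts but does not end. Then, for some $E$ with $\max E=a$, $\mathbf M_e$ fails to identify $\mathrm{content}(\sigma_E)\cup Y_p$ from the recursive text $\sigma_E\diamond\eta_p$. Otherwise every large $n$ would satisfy the search. Let $L_e$ be such a language.

**Claim 1** *If $A$ hits $R$, then $L_e\notin\mathbf{Txt}^A\mathbf{Bc}(\mathbf M_e)$.*

PROOF. We may assume that all steps end. Let $\{x_0<x_1<\cdots\}$ be $A$-recursive with infinitely many gaps in $R$. Then $T=\bigcup_j\sigma_{\{x_0,\ldots,x_j\}}$ is an $A$-recursive text for $H$. For each gap $p=(x_j,x_{j+1})$ in $R$, the conjecture of $\mathbf M_e$ on the initial segment $\sigma_{\{x_0,\ldots,x_j\}}\diamond\eta_p[n_p]$ contains $y_{p,n_p}\notin H$. □

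**Claim 2** *If $A$ does not hit $R$, then $\mathcal L_R\in\mathbf{Txt}^A\mathbf{Bc}$.*

PROOF. The learner reads $e$ from the first number it sees. A pair $p$ is *represented* in $\sigma$ iff $\sigma$ contains an element of $Y_p$. The pair $p=(a,b)$ is *open* in $\sigma$ iff it is represented and every other represented pair $(a',b')$ has $b'\le a$. At most one pair is open.

If no pair is open, the learner conjectures $H$. If $p$ is open, it enumerates $\mathrm{content}(\sigma)\cup Y_p$, and adds $H$ if and when step $p$ ends.

If step $p$ starts but does not end, then $p$ is eventually open on every text for $L_e$, and the learner succeeds.

Suppose all steps end, and the learner errs infinitely often on an $A$-recursive text for $H$. It errs only when the open pair is in $R$. Each pair is open only finitely often, since all pairs are eventually represented. So infinitely many pairs become open, including infinitely many from $R$. List all pairs that become open, in order of opening, as $(a_0,b_0),(a_1,b_1),\ldots$. Then $b_j\le a_{j+1}$ for all $j$. Their endpoints form an $A$-recursive set of which they are all gaps. So $A$ hits $R$, a contradiction. □

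The two claims prove the theorem. ∎

### 4.2 Principal Results on Synthesizing Learners for Another Source

We first express the mistakes of a learner as a co-r.e. relation. Fix $\mathbf M$, a grammar $e$, and a sequence $\sigma_0$ with content in $W_e$. Let
$$G_k=\{\sigma\mid|\sigma|\le k,\ \mathrm{content}(\sigma)\subseteq W_{e,k}\}.$$

A sequence $\rho$ is *$s$-wrong* iff $W_{\mathbf M(\rho),s}\not\subseteq W_e$ or $W_{e,s}\not\subseteq W_{\mathbf M(\rho)}$. This condition is co-r.e. It implies $W_{\mathbf M(\rho)}\ne W_e$. Conversely, if $W_{\mathbf M(\rho)}\ne W_e$, it holds for all large $s$.

A *plan* is a pair $(s,\pi)$, where $\pi$ is a finite function on sequences with $\sigma\preceq\pi(\sigma)\in G_s$ for every $\sigma$ in its domain. Code plans effectively, so that the code of $(s,\pi)$ exceeds $s$.

**Definition 4** $\mathrm{Err}(\mathbf M,e,\sigma_0)$ consists of the pairs $(a,b)$ such that $b$ codes a plan $(s,\pi)$ with the following property. For every $\sigma\in G_a$ extending $\sigma_0$, $\pi(\sigma)$ is defined, and some $\rho$ with $\sigma\preceq\rho\preceq\pi(\sigma)$ is $s$-wrong.

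This relation is co-r.e., since its quantifiers are bounded.

**Lemma 4** *If $W_e\in\mathbf{Txt}^B\mathbf{Bc}(\mathbf M)$, then $B$ does not hit $\mathrm{Err}(\mathbf M,e,\sigma_0)$.*

PROOF. Suppose the $B$-recursive set $\{x_0<x_1<\cdots\}$ has infinitely many gaps in the relation. Dropping finitely many elements, assume $\sigma_0\in G_{x_0}$.

Given $\sigma_j\in G_{x_j}$, let $\tau=\pi(\sigma_j)$ if $x_{j+1}$ codes a plan $(s,\pi)$ with $\pi(\sigma_j)$ defined. Otherwise let $\tau=\sigma_j$. Form $\sigma_{j+1}$ by appending to $\tau$ the least element of $W_{e,x_{j+1}}-\mathrm{content}(\tau)$, or $\#$ if there is none. Then $\sigma_{j+1}\in G_{x_{j+1}}$.

The union of the $\sigma_j$ is a $B$-recursive text for $W_e$. Whenever $(x_j,x_{j+1})$ is in the relation, $\mathbf M$ errs between $\sigma_j$ and $\sigma_{j+1}$. This contradicts the hypothesis. ∎

When a text $T$ is understood, put
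$$D_t=\mathrm{content}(T[t]),\qquad F_t=\{\sigma\mid|\sigma|\le t,\ \mathrm{content}(\sigma)\subseteq D_t\}.$$

Oracles that are not tame can be handled as $K$ is in [CJ01, Section 5]. The learner in the next proof follows the construction of Kurtz and Royer [KR88].

**Theorem 4** *From $\mathbf M$ one can algorithmically find $\mathbf M'$ such that, whenever $B$ is not tame, $\mathbf M'$ identifies every $L\in\mathbf{Txt}^B\mathbf{Bc}(\mathbf M)$ from all texts for $L$.*

PROOF. Let $L=W_e\in\mathbf{Txt}^B\mathbf{Bc}(\mathbf M)$. Call a sequence with content in $L$ *locking* iff $\mathbf M$ conjectures $L$ on it and on all its extensions with content in $L$. Every $\sigma_0$ with content in $L$ has a locking extension. Otherwise $\mathrm{Err}(\mathbf M,e,\sigma_0)$ would be cofinal, contrary to Lemmas 3(a) and 4.

List all finite sequences effectively as $\rho_0,\rho_1,\ldots$. On input $T[t]$, call $i\le t$ *available* iff $\mathrm{content}(\rho_i)\subseteq D_t$. Let $\mathbf M'(T[t])$ enumerate $x$ iff there is an available $i$ such that:

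- $x\in W_{\mathbf M(\rho_i\diamond\tau)}$ for every $\tau\in F_t$; and
- for every available $j<i$, $x\in W_{\mathbf M(\rho_j\diamond\tau)}$ for some $\tau\in F_t$.

Let $T$ be a text for $L$, and let $\rho_k$ be locking. For large $t$, $k$ is available, and every available $j\le k$ has some $\tau\in F_t$ with $W_{\mathbf M(\rho_j\diamond\tau)}=L$. Then $i=k$ contributes all of $L$. Each $i\le k$ contributes only elements of $L$, by the first condition. So does each $i>k$, by the second condition with $j=k$. ∎

For tame oracles there need not be any locking sequences, and we need a different construction. The new learner copies the least grammar that appears to fit the data. The danger is that it copies a wrong grammar while the right one is still catching up.

To control this, it enumerates a finite set only if $\mathbf M$ can be led to enumerate that set, *together with what was copied earlier from larger grammars*, along a single continuation of each short sequence. All its mistakes during a long interval can then be replayed by one plan.

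**Theorem 5** *Let $g$ be a gauge for $B$. From $\mathbf M$ one can algorithmically find $\mathbf M'$ such that $\mathbf{Txt}^B\mathbf{Bc}(\mathbf M)\subseteq\mathbf{Txt}^A\mathbf{Bc}(\mathbf M')$ whenever $\mathrm{Hit}(A)\subseteq\mathrm{Hit}(B)$.*

PROOF. The following definitions refer to the input text $T$.

*Candidates.* A number $c=\langle e,d\rangle$ is *viable for $t$ at stage $s$* iff

- (V1) $D_t\subseteq W_{e,s}$; and
- (V2) $W_{e,v}\subseteq D_{g_s(v)}$ for all $v\ge d$ with $g_s(v)\le t$.

This is decidable from $T[t]$, since $g_s(v)>v$. Viability is preserved when $t$ decreases or $s$ increases. Every $c$ is viable for $0$.

Let $\ell_t(c)$ be the largest $u\le t$ such that $c$ is viable for $u$ at stage $t$. Put
$$\beta_t(c)=\max\{\ell_t(c')\mid c'<c\},$$
with $\beta_t(0)=0$. Then $\beta_t(c)\le t$. It is computable from $T[t]$ and is nondecreasing in both $t$ and $c$.

*Covering.* For $m\le n$, a set $Z$ is *$(m,n)$-covered* iff every $\sigma\in F_m$ has an extension $\tau\in F_n$ such that
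$$Z\subseteq\bigcup\{W_{\mathbf M(\rho)}\mid\sigma\preceq\rho\preceq\tau\}.$$
For finite $Z$, this is an r.e. condition on $Z$, $m$ and $T[n]$. It holds for $Z=\emptyset$. It is preserved when $Z$ shrinks, $m$ decreases or $n$ increases. By extending twice, we obtain:

(C) If $Z$ is $(m,n)$-covered and $Z'$ is $(n,n')$-covered, then $Z\cup Z'$ is $(m,n')$-covered.

*The learner.* For each $t$, a process builds sets $Z_t(c)$, one for each $c\le t$. They are initially empty, and $Z_t(c)=\emptyset$ for $c>t$. Write $Z_{u,w}({>}c)$ for the union of all $Z_t(c')$ with $u\le t\le w$ and $c'>c$. Define $Z_{u,w}({\ge}c)$ likewise.

> Process $t$, stage $s$
>
> 1. Let $c=\langle e,d\rangle\le t$ be least such that $c$ is viable for $t$ at stage $s$. If there is none, do nothing at this stage.
> 2. For each $r\le s$, spend $s$ steps trying to verify that, for every $u\le t$, the set $W_{e,r}\cup Z_{u,t}({>}c)$ is $(\beta_u(c),\beta_t(c+1))$-covered.
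> 3. For each $r$ for which this succeeds, add $W_{e,r}$ to $Z_t(c)$.
>
> End stage $s$

In step 2, $c$ is viable for every $t'\le t$ at every stage $s'\ge s$. So none of the processes $t'\le t$ works on a candidate greater than $c$ from stage $s$ on. Thus $Z_{u,t}({>}c)$ is finite and already has its final value, which can be computed by simulating earlier stages. Process $t$ is therefore effective in $T[t]$. Let $\mathbf M'(T[t])$ be a grammar for $\bigcup_cZ_t(c)$.

**Claim 3** *For all $c$ and all $u\le w$, every finite subset of $Z_{u,w}({\ge}c)$ is $(\beta_u(c),w)$-covered.*

PROOF. Fix $w$ and use downward induction on $c=\langle e,d\rangle$, for all $u$ simultaneously. For $c>w$ the set is empty. Let $Y\subseteq Z_{u,w}({\ge}c)$ be finite. If $Y\subseteq Z_{u,w}({>}c)$, use the induction hypothesis and $\beta_u(c)\le\beta_u(c+1)$.

Otherwise, since the sets $W_{e,r}$ are nested, there are $t\in[u,w]$ and $r$ such that process $t$ added $W_{e,r}$ to $Z_t(c)$ and $Y\subseteq W_{e,r}\cup Z_{u,w}({>}c)$. By step 2, $W_{e,r}\cup Z_{u,t}({>}c)$ is $(\beta_u(c),\beta_t(c+1))$-covered. The rest of $Y$ lies in $Z_{t,w}({>}c)$, so it is $(\beta_t(c+1),w)$-covered by the induction hypothesis. Apply (C). □

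Now suppose that $\mathrm{Hit}(A)\subseteq\mathrm{Hit}(B)$, that $L\in\mathbf{Txt}^B\mathbf{Bc}(\mathbf M)$, and that $T$ is an $A$-recursive text for $L$. By Lemma 3(b), $g$ is a gauge for $A$.

Call $c$ *lasting* iff for every $t$ it is viable for $t$ at some stage. Equivalently, $\ell_t(c)\to\infty$. If $\langle e,d\rangle$ is lasting, then $W_e=L$: (V1) gives $L\subseteq W_e$, and (V2), for $v\ge d$ and $t\ge g(v)$, gives $W_{e,v}\subseteq L$.

Conversely, suppose $W_e=L$. The function sending $v$ to the least $t$ with $W_{e,v}\subseteq D_t$ is $A$-recursive. So it is below $g$ from some $d$ on, and $\langle e,d\rangle$ is lasting.

From now on, let $c=\langle e,d\rangle$ be the least lasting candidate. Put $q(t)=\beta_t(c+1)$ and $J_t=Z_{t,t}({>}c)$. We have:

- $\beta_t(c)$ is bounded, while $q(t)\to\infty$.
- For almost all $t$, $Z_t(c')=\emptyset$ for every $c'<c$.
- Each $J_t$ is finite. A complete list of it can be computed from $T$, by waiting for a stage at which $c$ is viable for $t$.

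**Claim 4** *For almost all $t$, $J_t\subseteq L$.*

PROOF. We define $A$-recursive increasing sequences $t_i$ and $x_i$, starting with $t_0=0$ and $t_1=1$. Suppose $t_i$ and $t_{i+1}$ are given. Let $Y_i=\bigcup\{J_t\mid t_i\le t\le t_{i+1}\}$. By Claim 3, $Y_i$ is $(q(t_i),t_{i+1})$-covered.

So, by searching, we find a plan $(s_i,\pi_i)$, with $\pi_i$ defined on $F_{q(t_i)}$, such that every $\sigma\in F_{q(t_i)}$ satisfies
$$Y_i\subseteq\bigcup\{W_{\mathbf M(\rho),s_i}\mid\sigma\preceq\rho\preceq\pi_i(\sigma)\}.$$
For $i>0$, take $s_i>x_{i-1}$. Let $x_i$ be the code of this plan. Then find $t_{i+2}>t_{i+1}$ with $G_{x_i}\subseteq F_{q(t_{i+2})}$. This is possible because $T$ is a text for $W_e$ and $q(t)\to\infty$.

If $Y_{i+2}\not\subseteq L$, then $(x_i,x_{i+2})\in\mathrm{Err}(\mathbf M,e,\Lambda)$. If the claim failed, $\{x_0,x_2,\ldots\}$ or $\{x_1,x_3,\ldots\}$ would therefore have infinitely many gaps in this relation. Then $A$ would hit it, and so would $B$, contrary to Lemma 4. □

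**Claim 5** *For almost all $t$, $Z_t(c)=L$.*

PROOF. Clearly $Z_t(c)\subseteq L$. By Claim 4, choose $w\ge\sup_t\beta_t(c)$ such that $J_t\subseteq L$ for all $t>w$.

Each $\sigma\in F_w$ extends to a recursive text for $L$, on which $\mathbf M$ eventually conjectures $L$. Since $F_w$ is finite, $L$ is $(w,n)$-covered for some $n$.

Let $t\ge\max(c,w)$ satisfy $q(t)\ge n$. For all $u\le t$ and all $r$,
$$W_{e,r}\cup Z_{u,t}({>}c)\subseteq Z_{u,w}({>}c)\cup L.$$
The finite set $Z_{u,w}({>}c)$ is $(\beta_u(c),w)$-covered. This follows from Claim 3 if $u\le w$, and the set is empty if $u>w$. By (C), the right side of the inclusion is $(\beta_u(c),n)$-covered, and hence $(\beta_u(c),q(t))$-covered.

At all large stages, process $t$ selects $c$ in step 1. So, for every $r$, the test in step 2 eventually succeeds. □

By Claims 4 and 5, $W_{\mathbf M'(T[t])}=Z_t(c)\cup J_t=L$ for almost all $t$. ∎

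PROOF OF THEOREM 2. That (a) implies (b) is Theorem 4 if $B$ is not tame, and Theorem 5 if $B$ is tame. Neither construction depends on $A$. Clearly (b) implies (c), and (c) implies (d).

If (a) fails, take $R\in\mathrm{Hit}(A)-\mathrm{Hit}(B)$. By Theorem 3 and Lemma 1, $\mathcal L_R^\times$ belongs to $\mathbf{Txt}^B\mathbf{Bc}$ and to no $\mathbf{Txt}^A\mathbf{Bc}^n$. So (d) fails. ∎

## 5 Particular Worlds of Texts

### 5.1 The Computable World

**Theorem 6** *There is a class $\mathcal L\in\mathbf{RecTxtBc}$ such that $\mathcal L\notin\mathbf{Txt}^A\mathbf{Bc}^n$ for every nonrecursive $A$ and every $n\in N$.*

By Lemma 2, Theorem 3 and Lemma 1, this follows from the next lemma. The end of its proof adapts the argument by which Csima and Montalbán [CM06], and Baartse and Barmpalias [BaB13], obtain a gap above trivial initial segment complexity. The additional difficulty here is that the obstruction must be co-r.e.

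**Lemma 5** *There is a co-r.e. $U$ such that no recursive function meets $U$, but every nonrecursive set computes a function that meets $U$.*

PROOF. Let $\mathrm{str}(z,v)$ be the string formed by the last $z$ binary digits of $v$, padded with zeros if necessary.

For finite $C\subseteq N$, define the *$C$-levels* $z_0<z_1<\cdots$ as follows. Put $z_0=0$. Let $z_{j+1}$ be the least $s>z_j$ such that $\varphi_i(z_j)$ halts within $s$ steps for all $i\in C$, if there is such an $s$. Being a $C$-level is decidable, uniformly in $C$.

Let $z$ be a $C$-level other than the last. A binary sequence $X$ *passes* $z$ iff
$$X[z]\in V_C(z)=\{\mathrm{str}(z,\varphi_i(z))\mid i\in C\}.$$

Let $C_m=\{i\le m\mid\varphi_i\text{ is total}\}$. There are infinitely many $C_m$-levels. Let $\mathcal P_m$ be the class of infinite binary sequences that pass almost all of them.

**Claim 6** *All members of $\mathcal P_m$ are recursive. There is an increasing $\gamma\le_T K'$ such that, for all $m$:*

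*(a) distinct members of $\mathcal P_m\cup\mathcal P_{m+1}$ differ below $\gamma(m)$;*

*(b) each nontotal $\varphi_i$ with $i\le m$ is undefined somewhere below $\gamma(m)$.*

PROOF. $\mathcal P_m$ has at most $m+1$ members, since each $V_{C_m}(z)$ does. The sequences that pass all $C_m$-levels $\ge n$ form a $\Pi^0_1$ class, and $\mathcal P_m$ is the increasing union of these classes. Members of finite $\Pi^0_1$ classes are recursive.

Now $K'$ computes $C_m$ and $C_{m+1}$. Given these, $\mathcal P_m\cup\mathcal P_{m+1}$ is an effective increasing union of $\Pi^0_1$ classes $\mathcal Q_n$. It has at least $j$ members iff there are $n$, $\ell$, and $j$ distinct strings of length $\ell$, each with an extension in $\mathcal Q_n$. By compactness, this statement is $\Sigma_2$. So $K'$ finds the largest such $j$ and a corresponding $\ell$. Distinct members differ below $\ell$, which gives (a). Clearly $K'$ can also ensure (b) and make $\gamma$ increasing. □

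**Claim 7** *There are uniformly co-r.e. finite sets $I_m\subseteq[m,\infty)$ such that each $I_m$ contains some $r\ge\gamma(m)$.*

PROOF. The graph of $\gamma$ is $\Sigma_3$. So there are uniformly r.e. sets $E_{m,j}$ such that, for each $m$, some $E_{m,j}$ is infinite, and $E_{m,j}$ is infinite only if $j\ge\gamma(m)$. (Let $j$ code a value together with a witness for the outer quantifier.)

Let $\mathrm{last}(m,j)$ be the last stage at which some $E_{m,j'}$ with $j'<j$ receives an element. It is $0$ if there is no such stage, and undefined if there are infinitely many. The relation $\mathrm{last}(m,j)=s$ is co-r.e. The value is defined exactly for $j\le j^*$, where $j^*$ is least with $E_{m,j^*}$ infinite. Take $I_m=\{m+j+\mathrm{last}(m,j)\mid j\le j^*\}$. Membership of a given $r$ involves only $j\le r$, so it is co-r.e. □

For each finite $C$ and binary string $\sigma$, the following procedure maintains a finite set of *held* levels, initially empty.

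> For each $C$-level $z\ge|\sigma|$, in increasing order:
>
> 1. Hold $z$, and wait until the next $C$-level appears. Now $V_C(z)$ is known.
> 2. For each string in $V_C(z)$ that fails some held level, select one such level. Release all held levels except $z$ and those selected.
> 3. If no extension of $\sigma$ passes all held levels, stop.
>
> End

Step 2 does not change which sequences pass all held levels. So these are always the sequences that pass all levels processed so far.

Let $\mathrm{Keep}(C,\sigma)$ be the set of levels that are held at some time and never released. It has at most $\mathrm{card}(C)+2$ elements, all at least $|\sigma|$. It is uniformly co-r.e., because it is decidable whether a given number is ever held.

If $\sigma$ has no extension in $\mathcal P_m$, then by compactness the procedure for $C_m$ and $\sigma$ stops. Hence:

(D) If $\sigma$ has no extension in $\mathcal P_m$, then every infinite extension of $\sigma$ fails some level in $\mathrm{Keep}(C_m,\sigma)$.

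Put $(z,v)\in U$ iff there are $m$, $r\in I_m$, $C\subseteq[0,m]$ and a binary string $\sigma$ of length $r$ such that:

- (i) $C$ contains every $i\le m$ for which $\varphi_i$ is defined on all of $[0,r)$;
- (ii) $z\in\mathrm{Keep}(C,\sigma)$;
- (iii) $\mathrm{str}(z,v)\ne\mathrm{str}(z,\varphi_i(z))$ for every $i\in C$ such that $\varphi_i(z)$ is defined.

All these conditions are co-r.e., and they imply $m\le r\le z$. So $U$ is co-r.e.

Suppose $\varphi_i$ is total. By (i) and (iii), no $m\ge i$ witnesses $(z,\varphi_i(z))\in U$. The numbers $m<i$ account for only finitely many $z$. So $\varphi_i$ does not meet $U$.

Given $A$, let $h\le_T A$ satisfy $\mathrm{str}(z,h(z))=A[z]$ for all $z$. Suppose $(z,h(z))\notin U$ for all $z\ge m_0$. For $m\ge m_0$, choose $r\in I_m$ with $r\ge\gamma(m)$. Then $C_m$ satisfies (i). If $A[r]$ had no extension in $\mathcal P_m$, then (D) would give some $z\ge m_0$ with $(z,h(z))\in U$.

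So some $X_m\in\mathcal P_m$ agrees with $A$ below $\gamma(m)$. By Claim 6(a), $X_m=X_{m+1}$ for all $m\ge m_0$. Thus $A=X_{m_0}$, and $A$ is recursive. ∎

**Corollary 1** $\mathbf{Txt}^A\mathbf{Bc}=\mathbf{RecTxtBc}$ *iff $A$ is recursive.*

### 5.2 Recursively Enumerable Worlds

The construction in the next proof is akin to Lachlan's construction of major subsets [Lac68].

**Theorem 7** *Let $B$ be r.e. and let $A\le_T K$. Then $\mathbf{Txt}^B\mathbf{Bc}\subseteq\mathbf{Txt}^A\mathbf{Bc}$ iff $A\le_T B$ or $B$ is not low$_2$.*

PROOF. If $A\le_T B$, the inclusion is trivial. If $B$ is not low$_2$, it is not tame, and Theorem 4 applies. So suppose $B$ has a gauge $g$ and $A\not\le_T B$. By Lemma 2 and Theorem 2, it suffices to find a co-r.e. $U$ that is met by an $A$-recursive function and by no $B$-recursive function.

**Claim 8** *There are total functions $f_0\le f_1\le\cdots$, with uniformly recursive approximations $f_{j,s}$ from below, such that each $f_j$ is bounded by a $B$-recursive function, and each $B$-recursive function is bounded by some $f_j$.*

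PROOF. Let $u_i(k)$ be the least $s$ such that oracle program $i$, on input $k$ and with oracle $B_s$, halts within $s$ steps with output at most $s$, having received only answers that are correct for $B$. Let it be $\infty$ if there is no such $s$. Since $B$ is r.e., $u_i$ is uniformly approximable from below. It is everywhere finite iff program $i$ is total with oracle $B$. In that case $u_i$ is $B$-recursive and bounds the function computed.

The statement $(\forall k)[u_i(k)\le g(k)+d]$ is $\Pi_2$. So there are values $n_{i,d}\in N\cup\{\infty\}$, uniformly approximable from below, with $n_{i,d}=\infty$ iff it holds. Put
$$f_j(k)=\max_{i,d\le j}\min(u_i(k),n_{i,d}).$$
Each term of the maximum is either bounded by a constant or $B$-recursive. If $u_i$ is everywhere finite, then $g$ dominates it, so $n_{i,d}=\infty$ for some $d$. □

Fix a recursive approximation $A_s$ of $A$. Let $h(k)$ be the least $s>k$ with $A_s[k]=A[k]$. Then $h\le_T A$, so $h$ has a recursive approximation $h_s$.

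As in [MM68], every $f\ge h$ computes $A$. To find $A(x)$, search for $k>x$ such that $A_s(x)$ is constant for $k\le s\le f(k)$, and output that constant. Hence no $B$-recursive function bounds $h$, even with finitely many exceptions.

For $k\ge j$, define $s_j(k)$ by recursion on $k$. It is the least $s\ge k$ such that, for all $k'$ with $j\le k'<k$,
$$s_j(k'){\downarrow}\le s\quad\text{and}\quad h_s(k')\le\max(s_j(k'),f_{j,s}(k')).$$
It is undefined if there is no such $s$. The relation $s_j(k){\downarrow}\le v$ is decidable.

Call $k\ge j$ *successful for $j$* iff $s_j(k)$ is defined and $h(k)>\max(s_j(k),f_j(k))$. If no $k$ were successful for $j$, then by induction $s_j$ would be defined on all of $[j,\infty)$. Since $s_j$ is recursive, $h$ would be bounded there by a $B$-recursive function, which is impossible.

So some $k$ is successful for $j$. For all large $s$, the displayed inequality for $h_s$ fails at $k'=k$. Hence $s_j$ has finite domain.

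Let
$$U=\{(k,v)\mid(\exists j\le k)[s_j(k){\downarrow}<v\ \text{ and }\ f_j(k)<v]\}.$$
$U$ is co-r.e. The function $h$ meets it, since each $j$ has a successful $k\ge j$.

Let $f$ be $B$-recursive, say $f\le f_i$. No $j\ge i$ witnesses $(k,f(k))\in U$, and each $j<i$ does so for only finitely many $k$. So $f$ does not meet $U$. ∎

### 5.3 The Hardest Worlds and Random Worlds

The first corollary identifies all oracles for which the collapse in [CJ01, Corollary 7] occurs.

**Corollary 2** $\mathbf{Txt}^B\mathbf{Bc}=\mathbf{TxtBc}$ *iff $B$ is not tame.*

PROOF. If $B$ is not tame, use Theorem 4. If $B$ is tame, then $\mathrm{Hit}(K)\not\subseteq\mathrm{Hit}(B)$ by Lemma 3(b). By Theorem 2, some class in $\mathbf{Txt}^B\mathbf{Bc}$ is outside $\mathbf{Txt}^K\mathbf{Bc}$, and hence outside $\mathbf{TxtBc}$. ∎

The second shows that Turing reducibility cannot replace the criterion of Theorem 2 in general, even among tame oracles.

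**Corollary 3** *There is a collection $\mathbf C$, with $\mathbf{TxtBc}\subsetneq\mathbf C\subsetneq\mathbf{RecTxtBc}$, such that $\{A\mid\mathbf{Txt}^A\mathbf{Bc}=\mathbf C\}$ has measure one.*

PROOF. For each co-r.e. $R$, the set of oracles that hit $R$ is Borel and invariant under finite changes. By Kolmogorov's zero-one law, it has measure zero or one. There are countably many $R$, so $\mathrm{Hit}(A)$ is constant on a set of measure one. By Theorem 2, so is $\mathbf{Txt}^A\mathbf{Bc}$. The tame nonrecursive oracles have measure one, so Corollaries 1 and 2 make both inclusions strict. ∎

## 6 Conclusions and Future Directions

For **Bc**-learning, the difficulty of a source of texts is determined exactly by the co-r.e. relations that it hits (Theorem 2). The computable world is strictly easier than every other, and one class witnesses this for all of them (Theorem 6). Computability of the data can even outweigh both noise and the absence of negative data (Theorem 1).

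Theorem 2 concerns noise-free texts, and it starts from learners that make no anomalies. We do not know the corresponding classification for noisy texts. Nor do we know when $\mathbf{Txt}^B\mathbf{Bc}^n\subseteq\mathbf{Txt}^A\mathbf{Bc}^n$ for $n>0$. In particular, the questions in [CJ01] about limit recursive noisy data are not settled here. It would also be interesting to know whether Theorem 7 holds for every $B\le_T K$.
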